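\documentclass[]{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{algorithm,algorithmic}
\usepackage{fullpage}

\def\N{{\mathbb{N}}}
\def\R{{\mathbb{R}}}
\def\d{{\,\mathrm{d}}}
\def\M{{\mathcal{M}}}
\def\IMF{{\mathrm{IMF}}}

\newtheorem{theorem}{Theorem}
\newtheorem{proposition}{Proposition}
\newtheorem{corollary}{Corollary}
\newtheorem{definition}{Definition}

\title{A Short Proof of the Outer Loop Convergence of Iterative Filtering\\
with Double Convolution Filters}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}

\maketitle

\begin{abstract}
Measured signals seldom keep the same frequency content over time. Iterative
Filtering is a method for splitting such signals into oscillatory components,
called IMFs. Cicone and Zhou studied it for double convolution filters and for
signals $s$ whose Fourier transform is bounded and supported in a compact band
away from zero. Their theorem states that each inner loop meets its stopping
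criterion, and that only finitely many IMFs exceed a given amplitude $\eta$.

We prove this theorem in a few lines by a telescoping sum, using a one--step form
of the $L^1$ Fourier energy conservation of Cicone, Li and Zhou. The proof needs
only $\widehat s\in L^1\cap L^2$, allows arbitrary filter lengths, and bounds the
number of such IMFs by $\|\widehat s\|_{L^1}/\eta$. We also give a discrete
counterpart for symmetric averaging matrices with spectrum in $[0,1]$.
\end{abstract}

\section{Introduction}\label{sec:Intro}

Many signals arising in applications are non--stationary, and a basis fixed in
advance describes them poorly. The Empirical Mode Decomposition of Huang et
al.~\cite{EMD} addresses this difficulty by extracting from the data, one after
the other, oscillatory components named Intrinsic Mode Functions (IMFs). Each is
obtained by repeatedly subtracting a local mean built from envelopes. In the
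Iterative Filtering (IF) method of Lin, Wang and Zhou~\cite{LWZ} the local mean is
a convolution with a filter, which makes Fourier analysis available.

The first convergence results for IF \cite{HYW,CLiuZ} concern the inner loop,
which computes one IMF. The outer loop, which computes the whole decomposition,
was treated by Cicone and Zhou. Their theorem \cite[Theorem 3]{CZ} assumes that
the filter is the convolution of a filter with itself, and that $\widehat s$ is
bounded and supported in a band $0<b\le|\xi|\le B$. It states that the inner loop
with a stopping criterion converges to an explicit limit, and that only finitely
many IMFs have amplitude larger than a given $\eta>0$. The proof compares each IMF
with a thresholded version of it, chooses the filters so that zeros of their
transforms fall at prescribed frequencies, and covers $[b,B]$ with intervals whose
lengths have to be bounded from below.

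In this work we show that none of these steps is needed. Extracting an IMF lowers
the $L^1$ norm of the Fourier transform of the remainder by at least the amplitude
of that IMF. Since a norm cannot become negative, the amplitudes have a finite
sum, and the theorem follows.

The closest earlier result is due to Cicone, Li and Zhou \cite[Theorem 2]{CLiZ}.
For a finite decomposition of a discrete periodic signal they prove that the $L^1$
norm of the Fourier transform is conserved; see \cite{CSTZ} for an interpretation
in terms of orthogonality. They write the multiplier of each IMF as a product over
all the previous steps, a formula found also in \cite{BCLZ}, and observe that
these multipliers form a partition of unity. Identity \eqref{eq:split} below is
the one--step, continuous form of their conservation law, and the credit for that
idea is theirs. Our contribution is to notice that this single step, with no
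product formula, proves the outer loop theorem and gives an explicit bound. We are
not aware of an earlier proof along these lines. For the inner loop we keep the
elementary estimate of \cite{CZ} and include its proof. Termination of a discrete
variant of IF, in which the filter length is forced to grow, is discussed in
\cite[Section 3.3]{BCLZ}.

Section~\ref{sec:Continuous} describes the algorithm and proves the main theorem
in Subsection~\ref{sec:Main}, using only Fourier inversion, the convolution
theorem and Plancherel's identity. It then adds two complements on the remainder.
Section~\ref{sec:Discrete} deals with discrete signals, and
Section~\ref{sec:Conclusions} collects some final comments.

\section{The continuous IF algorithm}\label{sec:Continuous}

Signals are real valued, $\N=\{1,2,\dots\}$, and
$\widehat f(\xi)=\int_\R f(x)e^{-2\pi i\xi x}\d x$, extended to tempered
distributions in the usual way. When $\widehat f\in L^1(\R)$ we identify $f$ with
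its inverse Fourier integral, so that
\begin{equation}\label{eq:sup}
\|f\|_{L^\infty}\le\|\widehat f\|_{L^1}.
\end{equation}

\begin{definition}
A \emph{filter} is an even, nonnegative function of integral one which is
continuous on an interval $[-l,l]$ and vanishes outside it. A \emph{double
convolution filter} is a filter of the form $w=h\ast h$, with $h$ a filter.
\end{definition}

At its $k$--th outer step IF selects a filter $w_k$ and iterates the operator
\[
\M_k f(x)=f(x)-\int_\R f(x+t)\,w_k(t)\d t ,
\]
as shown in Algorithm~\ref{algo:IF}.

\begin{algorithm}
\caption{\textbf{Iterative Filtering} of a signal $s$}\label{algo:IF}
\begin{algorithmic}
\STATE $r_1=s$, $k=1$
\WHILE{$r_k$ has at least two extrema}
  \STATE select a filter $w_k$
  \STATE inner loop: apply $\M_k$ to $r_k$ repeatedly, stopping after $N_k\in\N$
         iterations
  \STATE $\IMF_k=\M_k^{N_k}r_k$
  \STATE $r_{k+1}=r_k-\IMF_k$
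  \STATE $k=k+1$
\ENDWHILE
\STATE append the trend $r_k$ to the list of IMFs
\end{algorithmic}
\end{algorithm}

As in \cite{CZ}, the filter is kept fixed during each inner loop, and the stopping
criterion with tolerance $\delta>0$ is
\begin{equation}\label{eq:stop}
\|\M_k^{N}r_k-\M_k^{N+1}r_k\|_{L^2}<\delta .
\end{equation}
The filters used in the proof of \cite[Theorem 3]{CZ} are linear rescalings
\begin{equation}\label{eq:scaling}
w_k(t)=\frac1{l_k}\,w\Big(\frac t{l_k}\Big),\qquad l_k>0,
\end{equation}
of one double convolution filter $w$, and are therefore double convolution
filters themselves. This property is all we need. In particular $w_k$ and $N_k$
may depend on the signal in any way.

\subsection{Inner and outer loop convergence}\label{sec:Main}

\begin{definition}[\cite{CZ}]
Given $\eta>0$, an IMF is \emph{significant} if its $L^\infty$ norm exceeds $\eta$.
\end{definition}

We set
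\begin{equation}\label{eq:aN}
a_N=\max_{0\le t\le1}\,t(1-t)^N=\frac{N^N}{(N+1)^{N+1}},\qquad N\in\N,
\end{equation}
the maximum being attained at $t=1/(N+1)$. The first expression shows that $a_N$
is nonincreasing, and the second that it tends to zero.

\begin{theorem}\label{thm:main}
Given a signal $s$ with $\widehat s\in L^1(\R)\cap L^2(\R)$ and numbers
$\delta,\eta>0$, run Algorithm~\ref{algo:IF} with arbitrary double convolution
filters $w_k$. Let $N_0\in\N$ be the least integer with
$a_{N_0}\|\widehat s\|_{L^2}<\delta$.

Then the following statements hold.
\begin{enumerate}
\item[(i)] In every inner loop the criterion \eqref{eq:stop} is satisfied for all
$N\ge N_0$, and
\begin{equation}\label{eq:IMF}
\IMF_k(x)=\int_\R\big(1-\widehat{w_k}(\xi)\big)^{N_k}\,\widehat{r_k}(\xi)\,
e^{2\pi i\xi x}\d\xi .
\end{equation}
\item[(ii)] Whatever the numbers $N_k$, after any number $K$ of outer steps
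\begin{equation}\label{eq:sum}
\sum_{k=1}^K\|\IMF_k\|_{L^\infty}+\|r_{K+1}\|_{L^\infty}\le\|\widehat s\|_{L^1}.
\end{equation}
Hence the number $M$ of significant IMFs, including the trend if there is one, is
at most $\|\widehat s\|_{L^1}/\eta$.
\end{enumerate}
In particular, if $s\in L^\infty(\R)$, $\|\widehat s\|_{L^\infty}=c<\infty$ and
$\widehat s$ is supported in $b\le|\xi|\le B$, then (i) and (ii) hold and
$M\le 2c(B-b)/\eta$.
\end{theorem}

\begin{proof}
Write $w_k=h_k\ast h_k$. Since
$\widehat{h_k}(\xi)=\int h_k(t)\cos(2\pi\xi t)\d t\in[-1,1]$, we have
$0\le\widehat{w_k}=(\widehat{h_k})^2\le1$. The operator $\M_k$ multiplies Fourier
transforms by $1-\widehat{w_k}$. So, with $p_k=(1-\widehat{w_k})^{N_k}\in[0,1]$,
we have $\widehat{\IMF_k}=p_k\widehat{r_k}$ and
$\widehat{r_{k+1}}=(1-p_k)\widehat{r_k}$, whence
\begin{equation}\label{eq:split}
|\widehat{\IMF_k}|=|\widehat{r_k}|-|\widehat{r_{k+1}}| .
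\end{equation}
In particular $|\widehat{r_k}|\le|\widehat s|$ for all $k$, so all these
transforms lie in $L^1\cap L^2$.

(i) Formula \eqref{eq:IMF} is Fourier inversion. For $N\ge N_0$, Plancherel's
identity and \eqref{eq:aN} give
\[
\|\M_k^Nr_k-\M_k^{N+1}r_k\|_{L^2}
=\|\widehat{w_k}(1-\widehat{w_k})^N\,\widehat{r_k}\|_{L^2}
\le a_{N_0}\|\widehat s\|_{L^2}<\delta .
\]

(ii) By \eqref{eq:sup} and \eqref{eq:split},
\[
\|\IMF_k\|_{L^\infty}\le\|\widehat{r_k}\|_{L^1}-\|\widehat{r_{k+1}}\|_{L^1}.
\]
Summing over $k\le K$ and applying \eqref{eq:sup} to $r_{K+1}$ we get
\eqref{eq:sum}. At most $\|\widehat s\|_{L^1}/\eta$ terms of that sum can exceed
$\eta$, however large $K$ is.

Finally, a function bounded by $c$ and supported in $b\le|\xi|\le B$ lies in
$L^1\cap L^2$, and its $L^1$ norm is at most $2c(B-b)$.
\end{proof}

The last assertion of Theorem~\ref{thm:main} is \cite[Theorem 3]{CZ}, with the
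same $N_0$ and with an explicit bound on $M$. Its proof is now complete, and
nothing that follows is needed for it.

Three observations can be read off the argument. First, \eqref{eq:sum} is an
equality when $\widehat s\ge0$, because then each function in it has a nonnegative
transform and \eqref{eq:sup} is attained at $x=0$. Second, (ii) remains true if
the double convolution filter changes at every inner iteration, since $p_k$ is
still a product of factors in $[0,1]$. Third, \eqref{eq:split} gives
$|\widehat{\IMF_k}|^2\le|\widehat{r_k}|^2-|\widehat{r_{k+1}}|^2$, and therefore
\[
\sum_{k=1}^K\|\IMF_k\|_{L^2}^2+\|r_{K+1}\|_{L^2}^2\le\|s\|_{L^2}^2 .
\]
This proves the variant mentioned in \cite{CZ} where significance is measured in
the $L^2$ norm. This variant and its proof require only $s\in L^2(\R)$.

\subsection{Behavior of the remainder}\label{sec:Remainder}

Theorem~\ref{thm:main} makes no use of the lower frequency limit $b$. This limit
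becomes useful if we also want to know after how many steps the remainder is
negligible.

\begin{corollary}\label{cor:decay}
Given $s$ as in Theorem~\ref{thm:main}, assume that $\widehat s$ vanishes on
$(-b,b)$ for some $b>0$. Assume also that the filters are the rescalings
\eqref{eq:scaling} of a double convolution filter $w$, and that $l_k\ge\ell>0$ and
$N_k\le N_*$ for all $k$.

Then there is $\theta\in[0,1)$, depending only on $w$, $\ell b$ and $N_*$, such
that $\|r_k\|_{L^\infty}$ and $\|\IMF_k\|_{L^\infty}$ are both at most
$\theta^{k-1}\|\widehat s\|_{L^1}$.
\end{corollary}

\begin{proof}
The function $\widehat w(u)=\int w(t)\cos(2\pi ut)\d t$ is continuous, tends to
zero at infinity, and is smaller than $1$ for $u\ne0$. Hence
$q=\sup_{|u|\ge\ell b}\widehat w(u)<1$. For $|\xi|\ge b$ we have
$\widehat{w_k}(\xi)=\widehat w(l_k\xi)\le q$, so that
$1-p_k(\xi)\le\theta:=1-(1-q)^{N_*}$. Thus
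$|\widehat{\IMF_k}|\le|\widehat{r_k}|\le\theta^{k-1}|\widehat s|$, and
\eqref{eq:sup} concludes the proof.
\end{proof}

If each inner loop stops as soon as \eqref{eq:stop} holds, we can take $N_*=N_0$.
If, as in the proof in \cite{CZ}, $\widehat w$ has a first positive zero $\zeta$
and the first positive zero of each $\widehat{w_k}$ is at most $B$, we can take
$\ell=\zeta/B$. Under these two conditions the partial sums of the IMFs approach
$s$ uniformly at a geometric rate.

On the other hand, the word ``significant'' cannot be removed from the theorem.
The reason is the classical Sturm--Hurwitz principle that a spectral gap forces
oscillation, for which we refer to \cite{EN}. We include the standard argument.

\begin{proposition}\label{pro:infinite}
Given a signal $s\ne0$ whose Fourier transform is bounded and supported in
$0<b\le|\xi|\le B$, run Algorithm~\ref{algo:IF} with double convolution filters.

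Then every remainder $r_k$ has infinitely many extrema, so the outer loop never
exits.
\end{proposition}

\begin{proof}
Each $\widehat{w_k}$ is analytic and not identically zero, so $1-p_k>0$ almost
everywhere. By induction $r_k\ne0$. Thus $r_k'$ is a nonzero, bounded, real
analytic function with spectrum in $b\le|\xi|\le B$. If $r_k$ had finitely many
extrema, $r_k'$ would change sign finitely many times, and some real polynomial
$P\ne0$ would satisfy $Pr_k'\ge0$. Let $g=|\psi|^2$, where $\widehat\psi$ is
smooth, nonzero and compactly supported in $(-b/2,b/2)$. Then $Pg$ is a Schwartz
function with spectrum in $(-b,b)$, so $\int P g\,r_k'\d x=0$ by Parseval's
identity. But the integrand is nonnegative, and it is a product of nonzero real
analytic functions, hence positive almost everywhere. This is a contradiction.
\end{proof}

\section{The discrete IF algorithm}\label{sec:Discrete}

For a sampled signal $s\in\R^n$ the moving average at the $k$--th outer step is a
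matrix $W_k$, and Algorithm~\ref{algo:IF} is run with $\M_k=I-W_k$. The same
telescoping argument applies, even if the matrices $W_k$ do not commute.

\begin{theorem}\label{thm:discrete}
Given $s\in\R^n$ and $\eta>0$, assume that every $W_k$ is real and symmetric with
spectrum in $[0,1]$. Let $\Pi_k$ be the orthogonal projection onto the span of the
eigenvectors of $W_k$ with eigenvalue in $(0,1)$.

Then, for all $k$, $N$ and $K$,
\begin{equation}\label{eq:discrete}
\|\M_k^Nr_k-\M_k^{N+1}r_k\|_2\le a_N\|\Pi_kr_k\|_2,
\qquad
\sum_{k=1}^K\|\IMF_k\|_2^2+\|r_{K+1}\|_2^2\le\|s\|_2^2 .
\end{equation}
In particular at most $\|s\|_2^2/\eta^2$ IMFs have Euclidean norm, or maximum
norm, larger than $\eta$.
\end{theorem}

\begin{proof}
Fix $k$ and an orthonormal eigenbasis of $W_k$, with eigenvalues $\lambda_j$, and
let $\sigma_j$ be the coordinates of $r_k$. The vector $\M_k^Nr_k-\M_k^{N+1}r_k$
has coordinates $\lambda_j(1-\lambda_j)^N\sigma_j$. These vanish when
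$\lambda_j\in\{0,1\}$, so \eqref{eq:aN} gives the first inequality. With
$\mu_j=(1-\lambda_j)^{N_k}\in[0,1]$, the coordinates of $\IMF_k$ and $r_{k+1}$ are
$\mu_j\sigma_j$ and $(1-\mu_j)\sigma_j$. Since $\mu_j^2+(1-\mu_j)^2\le1$, we get
$\|\IMF_k\|_2^2\le\|r_k\|_2^2-\|r_{k+1}\|_2^2$. Summing over $k$ gives the second
inequality, and the count follows because $\|\cdot\|_\infty\le\|\cdot\|_2$.
\end{proof}

With periodic boundary conditions and a double convolution filter, $W_1=H^2$ for a
symmetric, circulant, stochastic matrix $H$. Its spectrum therefore lies in
$[0,1]$ and contains $1$, and $W_1=UDU^*$ with $U$ the unitary Fourier matrix.
Hence $\IMF_1=U(I-D)^{N_1}U^*s$. If $W_1$ has $z$ zero eigenvalues, then $\Pi_1$
retains at most $n-1-z$ Fourier coordinates, so that
$\|\Pi_1s\|_2\le\sqrt{n-1-z}\,\|U^*s\|_\infty$. Inserting this in
\eqref{eq:discrete} recovers the discrete inner loop result
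\cite[Theorem 5]{CZ}. Theorem~\ref{thm:discrete} also applies to the matrices for
reflective boundary conditions in \cite[Theorem 1]{CD}, and to the matrices
$W_k=A_k^TA_k$, with $A_k$ of spectral norm at most one, of the Stable Adaptive
Local Iterative Filtering method \cite{BC}.

\section{Conclusions and Outlook}\label{sec:Conclusions}

For double convolution filters and $\widehat s\in L^1\cap L^2$, the finiteness of
the number of significant IMFs follows from one fact: each outer step divides the
modulus of the spectrum of the current remainder between the new IMF and the next
remainder. The position of the zeros of $\widehat{w_k}$ and the rule for the
filter length play no role in it.

The argument does depend on the averaging operators being symmetric with spectrum
in $[0,1]$. It therefore does not cover the original Adaptive Local Iterative
Filtering method \cite{CLiuZ}, whose operators are in general not symmetric. It
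would be interesting to find a quantity that decreases along the outer loop in
that setting.

\end{document}
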